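# Tracking a Drifting Linear Separator under Unknown Polynomially Generated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking a linear separator in $\mathbb R^d$ that changes on a set of probability at most $\Delta$ in each round. The best possible error rate is of order $\sqrt{d\Delta}$. Hanneke, Kanade, and Yang attained this rate in polynomial time, up to logarithmic factors, under the uniform distribution on the sphere. We give a single polynomial-time algorithm that attains it, up to logarithmic factors, whenever the data are a bounded-degree polynomial function of any number of independent Gaussians and random bits, conditioned on an arbitrary event. The algorithm does not know the function, the event, or the drift rates. Its error and running time depend only polylogarithmically on the probability of the event. In particular, polynomial threshold functions of any fixed degree can be tracked at a nearly optimal rate under Gaussian distributions and on the hypercube.

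## 1 Introduction

A classifier is often used while the concept it should predict keeps changing. In the standard model of this situation, points arrive independently from a fixed distribution, and the learner predicts each label before seeing it. The target in each round may differ from the previous target on a set of probability $\Delta$. Old labels become unreliable, so the learner must work from a sample that is both small and partly wrong.

The statistical side of this problem has long been understood. For classes of VC dimension $d$, the optimal error rate is of order $\sqrt{d\Delta}$ [HL94, BL97, Lon99]. The general methods attaining it are not efficient. For linear separators under an arbitrary distribution, the best known polynomial-time guarantee is still the $\tilde O(d\sqrt\Delta)$ of Helmbold and Long. This is vacuous once $\Delta>1/d^2$, although tracking remains possible until $\Delta$ is about $1/d$.

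Hanneke, Kanade, and Yang [HKY15] closed this gap for the uniform distribution on the sphere. Their analysis relies on the geometry of that distribution: separators that nearly agree have nearby normal vectors, and they disagree mostly in a thin band. This geometry disappears when the features are nonlinear or discrete. For instance, $\mathrm{sign}(z_1)$ and $\mathrm{sign}(z_1+z_1z_2^2)$ are the same classifier, with very different coefficients. One may therefore ask whether efficient tracking at the optimal rate needs such geometry.

We show that it does not. Suppose each data point is obtained by applying a polynomial map of bounded degree to hidden independent Gaussians and random bits. Suppose further that an arbitrary selection rule discards all but a fraction $\sigma$ of the points. We give a polynomial-time algorithm with error rate
$$\sqrt{d\Delta}\cdot \mathrm{polylog}\big(d/(\sigma\Delta)\big)$$
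under every such distribution. The number of hidden variables is unrestricted, and the algorithm never tries to recover the map or the selection rule. No margin or anti-concentration bound is assumed. To our knowledge, this rate was not previously attainable in polynomial time even for quadratic threshold functions under the standard Gaussian.

The main technical contribution is a structure theorem for these distributions. Roughly, after any conditioning and any linear change of variables, a small semidefinite program can make all fourth moments small by removing only a small fraction of the points. Finding these points takes many samples, but no labels. This suits the drift model, in which labels expire and unlabeled points do not. We therefore learn the geometry from old points, and use recent labels only to estimate a few directions.

The algorithm also adapts to drift rates that vary arbitrarily over time. We finish with the application to polynomial threshold functions, and a lower bound that matches it up to logarithmic factors.

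## 2 Definitions and Notation

Let $\mathcal X$ be the unit sphere of $\mathbb R^d$, and let $X_1,X_2,\ldots$ be independent with distribution $\mathcal P$ on $\mathcal X$. Write $h_w(x)=\mathrm{sign}(w\cdot x)$, with $\mathrm{sign}(0)=1$. The targets $h^*_t=h_{w_t^*}$ are fixed in advance, and $Y_t=h_t^*(X_t)$. We suppose that $\mathcal P(x:w_t^*\cdot x=0)=0$ for every $t$.

For a sequence $\boldsymbol\Delta=(\Delta_t)$ in $[0,1]$, let $S_{\boldsymbol\Delta}$ be the set of target sequences with $\mathcal P(h^*_t\ne h^*_{t-1})\le\Delta_t$ for all $t$. We write $S_\Delta$ when every $\Delta_t=\Delta$. In round $t$ the learner produces $\hat h_t$ from the earlier examples, and $\mathrm{er}_t(h)=\mathcal P(h\neq h_t^*)$.

Let $\mathrm{Log}(x)=\ln\max\{x,e\}$ and $\mathrm{clip}_K(x)=\max\{-K,\min\{K,x\}\}$. The pseudoinverse of $\Sigma$ is $\Sigma^+$. In running times, real arithmetic and standard linear algebra are treated as exact.

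**Definition 1.** Let $k\in\mathbb N$ and $\sigma\in(0,1]$. The distribution $\mathcal P$ is *$(k,\sigma)$-generated* if, for some $n$, there are

- a product measure $\mu$ on $\mathbb R^n$, each factor being standard Gaussian or uniform on $\{-1,1\}$,
- a map $\phi:\mathbb R^n\to\mathbb R^d$ whose coordinates are polynomials of degree at most $k$, and
- a measurable $f:\mathbb R^n\to[0,1]$, vanishing where $\phi=0$, with $\mathbb E_\mu f\ge\sigma$,

such that $\mathcal P$ is the law of $\phi(Z)/\|\phi(Z)\|$ when $Z$ has density $f/\mathbb E_\mu f$ with respect to $\mu$.

The uniform distribution on the sphere is $(1,1)$-generated. Separators with an offset are covered by appending a constant coordinate before normalizing. A mixture of $K$ distributions that are $(k,\sigma)$-generated is $(k+1,2^{-K}\sigma)$-generated, using $K$ extra bits conditioned to select exactly one component. We will often use the following closure property, obtained by multiplying $f$ by a weight.

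> **(R)** If $\mathcal P$ is $(k,\sigma)$-generated and $\omega:\mathcal X\to[0,1]$ has $\mathbb E_{\mathcal P}\,\omega\ge b>0$, then the distribution with density proportional to $\omega$ relative to $\mathcal P$ is $(k,b\sigma)$-generated.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8$ in a variable $v\in\mathbb R^d$, such that
$$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}\,p^2\ge0\ \ (\deg p\le4),\qquad \tilde{\mathbb E}\,(1-\|v\|^2)p^2\ge0\ \ (\deg p\le 3).$$
The second condition gives the Cauchy–Schwarz inequality for polynomials of degree at most $4$. We use two families of *scores* on $\mathbb R^d$:
$$\mathcal S_2=\{y\mapsto y^\top\Theta y:\ \Theta\succeq0,\ \mathrm{tr}\,\Theta\le1\},\qquad \mathcal S_4=\{y\mapsto\tilde{\mathbb E}(v\cdot y)^4:\ \tilde{\mathbb E}\text{ a pseudo-expectation}\}.$$
For $a\in\{2,4\}$, the family $\mathcal S_a$ is convex and contains $y\mapsto(u\cdot y)^a$ whenever $\|u\|\le1$. Its members satisfy $0\le s(y)\le\|y\|^a$. A linear objective can be approximately maximized over either family in polynomial time by semidefinite programming.

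## 3 Background: Tracking and Learning with Noise

### 3.1 Statistical Rates

Helmbold and Long [HL94] analyzed minimizing the number of mistakes over a window of recent examples. With the best window length, the error at time $t$ is, up to logarithmic factors,
$$\min_m\ \frac1m\Big(d+\sum_{i=t-m}^{t-1}\sum_{j=i+1}^t\Delta_j\Big).\tag{1}$$
For a constant drift rate this is of order $\sqrt{d\Delta}$, and Long [Lon99] removed the logarithm. It is shown in [HKY15] that (1) can be attained without knowing $\boldsymbol\Delta$, by taking the longest window on which some classifier makes $\tilde O(d)$ mistakes. We will use that rule to choose from a short list of classifiers.

### 3.2 Computational Efficiency

The bound $\tilde O(d\sqrt\Delta)$ of [HL94] comes from solving linear programs on windows likely to contain no wrong label. For distributions resembling the uniform one, the Perceptron variant of Crammer et al. [CMEV10] gives $\tilde O((d\Delta)^{1/4})$. The bound $\tilde O(\sqrt{d\Delta})$ of [HKY15] is based on the localization method of [ABL17]. More recently, Ma et al. [MCDD26] obtained $\tilde O(\sqrt\Delta\,\gamma^{-3/2})$ for distributions with margin $\gamma$, along with results for Massart noise. The distributions considered here need not have any margin.

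### 3.3 Learning with Noise

To attain (1) through a noise-tolerant learner, one needs error nearly linear in the noise rate $\eta$, from only $\tilde O(d/\eta)$ labels. For degree-$k$ threshold functions under a Gaussian, [DKS18] obtained error $\tilde O(\eta^{1/(k+1)})$. The closest earlier work is that of Diakonikolas et al. [DKKLZ24], who improved this to $O(\eta^{1-c})+\epsilon$, for any fixed $c>0$, using $n^{O(k)}\mathrm{poly}(1/\epsilon)$ examples in $\mathbb R^n$. They identify the main obstacle: conditioning on the region where the learner is uncertain can destroy anti-concentration. For halfspaces on the hypercube, [DIM26] recently obtained error $\tilde O(\eta)$ from $\mathrm{poly}(d,1/\eta)$ examples. These sample bounds are too large to yield (1).

Several parts of our algorithm have precedents. Alternating outlier removal with rescaling goes back to [BFKV98, DV04]. Boosting an averaging learner after outlier removal is from [KLS09], and our boosting weights are those of [DW00]. Controlling moments with pseudo-expectations follows [KSS18, HL18]. The random restrictions in Section 5 are related to those used for sampling by subspaces [KR11] and for local correction on the cube [ABPSS24].

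### 3.4 Standard Inequalities

Besides scalar Chernoff bounds, we use the following facts.

**(F1)** [VC71, GJ95] For a class of sets of VC dimension $V$ and $N\ge2$ independent samples, with probability at least $1-\delta$, all empirical frequencies are within $O\big(\sqrt{(V\ln N+\ln(1/\delta))/N}\big)$ of their means. Sets defined by a Boolean formula in $b$ polynomial inequalities of bounded degree, with $P$ real parameters, have $V=O(P\,\mathrm{Log}\,b)$.

**(F2)** [Tro12] If $y_1,\ldots,y_N\in\mathbb R^d$ are independent, $\|y_i\|^2\le B$, and $\mathbb E\,y_iy_i^\top\preceq \mathrm{Id}$, then $\sum_i y_iy_i^\top\preceq2N\,\mathrm{Id}$ except with probability $d(e/4)^{N/B}$.

For $\mu$ as in Definition 1 and $G\in L^2(\mu)$, let $G^{=l}$ be the degree-$l$ part of the Fourier–Hermite expansion of $G$. Let $U_\rho G=\sum_l\rho^lG^{=l}$.

**(F3)** [OD14, Chapters 9–11] For $\rho\in[0,1]$, we have $\|U_\rho G\|_2\le\|G\|_{1+\rho^2}$. If $G$ has degree at most $l$ and $a\ge2$, then $\|G\|_a\le(e\sqrt a)^l\|G\|_1$.

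**(F4)** [BBHKSZ12] For $G$ of degree at most $l$, the expression $9^l\|G\|_2^4-\|G\|_4^4$ is a sum of squares of quadratic forms in the coefficients of $G$.

The statements about polynomials are usually given for the cube. They extend to Gaussian coordinates by substituting normalized sums of bits and taking limits. For (F4), this uses that the cone of sums of squares is closed.

## 4 Polynomial-Time Tracking of Linear Separators

Our main result is that (1) can be attained efficiently, up to logarithmic factors, under all of the distributions in Definition 1. The parameter $M$ is the longest window that the algorithm considers.

**Theorem 1.** *There are a universal constant $c$ and a randomized algorithm, given only $d$, $k$, $\sigma$, $M\in\mathbb N$ and $\delta\in(0,1)$, with the following properties. Let*
$$\Lambda=\Big(k+\mathrm{Log}\frac{dM}{\sigma\delta}\Big)^{ck}.$$
*The algorithm takes time $\mathrm{poly}(d,M,\Lambda)$ per round. There is $t_0=\mathrm{poly}(d,M,\Lambda)$ such that, for every $(k,\sigma)$-generated $\mathcal P$, every $\boldsymbol\Delta$, every target sequence in $S_{\boldsymbol\Delta}$, and every $t>t_0$, with probability at least $1-\delta$,*
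$$\mathrm{er}_t(\hat h_t)\le\Lambda\min_{1\le m\le M}\frac1m\Big(d+\sum_{i=t-m}^{t-1}\sum_{j=i+1}^t\Delta_j\Big).$$
*In particular, for targets in $S_\Delta$ and $M\ge\sqrt{d/\Delta}$, this bound is at most $3\Lambda\sqrt{d\Delta}$.*

Apart from (R), the proof uses only the following two properties of the distribution. They are established in Section 5.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for every $(k,\sigma)$-generated $\mathcal P$, with $\Gamma(k,\sigma)=(k+\mathrm{Log}(1/\sigma))^{Ck}$.*

*(i) Let $A$ be a $d\times d$ matrix with $\mathbb E_{\mathcal P}(Ax)(Ax)^\top\preceq \mathrm{Id}$, and let $s\in\mathcal S_4$. If $\kappa\le s(Ax)\le2\kappa$ almost surely, then $\kappa\le\Gamma(k,\sigma)$.*

*(ii) If $w\cdot x\ne0$ almost surely, then $\lfloor\log_2|w\cdot x|\rfloor$ takes some value with probability at least $1/\Gamma(k,\sigma)$.*

For comparison, under the uniform distribution on an orthonormal basis, the hypotheses of (i) can hold with $\kappa=d$. We call $\lfloor\log_2|w\cdot x|\rfloor$ the *scale* of $x$ relative to $w$.

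### 4.1 The Algorithm

Let $\ell_0=\lceil k+\mathrm{Log}(dM/(\sigma\delta))\rceil$ and $L=\ell_0^{c_0k}$, for a large universal integer $c_0$. Given any universal constant $c_1\geq 1$, we can choose $c_0$ so that
$$\ln Q\le L\quad\text{and}\quad\Gamma(k,\sigma/Q)\le L\qquad\text{for all }1\le Q\le(2dML/\delta)^{c_1}.\tag{2}$$
Indeed, for such $Q$ we have $k+\mathrm{Log}(Q/\sigma)\le4c_0c_1\ell_0^2\le\ell_0^{4+\log_2(c_0c_1)}$. We use (2) freely, and may assume that $L$ exceeds any given universal constant. Making no attempt to optimize exponents, set
$$J=L^3,\qquad B=dL^4,\qquad\kappa_4=L^{12},\qquad\beta=L^{-13},\qquad\kappa_2=32/\beta,\qquad K=1200\kappa_2/\beta,$$
$$\gamma=\beta^4,\qquad I=L^2/\gamma^2,\qquad N_0=d^6L^{34},\qquad N_1=dL^2/\gamma^2,\qquad\delta'=\delta/(20I).$$

The first $6IMN_0$ points of the stream are stored without their labels, in $I$ equal batches. Let $t_0=6IMN_0+M$. Predictions up to time $t_0$ are arbitrary. At a later time $t$, the *age* of example $i$ is $t-i$. The routine Reweight used below is specified in Lemma 1.

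> **Algorithm: Track**
>
> 1. For $m=1,\ldots,M$, run Boost on the examples of odd age at most $m$. Let $\mathcal H$ be the set of all classifiers returned.
> 2. For $h\in\mathcal H$, let $m(h)$ be the largest $m\le M$ such that $h$ misclassifies at most $9IN_1$ examples of even age at most $m$.
> 3. Let $\hat h_t$ maximize $m(h)$.

> **Subroutine: Boost$(S)$**
>
> 1. Form $I$ disjoint blocks of $\lfloor|S|/I\rfloor$ examples from $S$. Let $F_0=0$.
> 2. For $i=1,\ldots,I$:
>    - Keep each $x$ in unlabeled batch $i$ with probability $e^{-|F_{i-1}(x)|}$. If at least $N_0$ points are kept, let $\mathcal L$ be the output of Whiten on the first $N_0$ of them. Otherwise let $\mathcal L$ be empty.
>    - Form $S_i$ by keeping each $(x,y)$ in block $i$ with probability $\min\{1,e^{-yF_{i-1}(x)}\}$.
>    - Let $g=\mathrm{Weak}(S_i,\mathcal L,-\mathrm{sign}\,F_{i-1})$ and $F_i=\mathrm{clip}_L(F_{i-1}+\gamma g/2)$.
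> 3. Return $\mathrm{sign}\,F_0,\ldots,\mathrm{sign}\,F_I$.

> **Subroutine: Whiten$(x_1,\ldots,x_{N_0})$**
>
> 1. Let $R_0=\mathcal X$.
> 2. For $j=1,\ldots,J$:
>    - Let $\Sigma_j=\frac1{N_0}\sum_{i:\,x_i\in R_{j-1}}x_ix_i^\top$ and $A_j=(\Sigma_j^+)^{1/2}$.
>    - Let $E_j=\{x\in R_{j-1}\cap\mathrm{range}(\Sigma_j):\|A_jx\|^2\le B\}$.
>    - Let $s_j$ be the output of $\mathrm{Reweight}(\mathcal S_4,\kappa_4)$ on the points $\mathbb 1[x_i\in E_j]A_jx_i$.
>    - Let $R_j=\{x\in E_j:s_j(A_jx)\le\kappa_4\}$.
> 3. Return the pairs $(A_1,R_1),\ldots,(A_J,R_J)$.

> **Subroutine: Weak$(S,\mathcal L,g_0)$**
>
> 1. For each $(A,R)\in\mathcal L$, writing $\tilde x=\mathbb 1[x\in R]Ax$:
>    - Let $s$ be the output of $\mathrm{Reweight}(\mathcal S_2,\kappa_2)$ on the points $\tilde x$, for $(x,y)\in S$. Let $\psi(x)=\kappa_2/(\kappa_2+s(\tilde x))$.
>    - Let $v$ be the unit vector in the direction of $\sum_{(x,y)\in S}\psi(x)\,y\,\tilde x$, or any unit vector if this sum is zero.
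>    - Form the candidate $g(x)=\psi(x)\,\mathrm{clip}_K(v\cdot\tilde x)/K$.
> 2. Among these candidates and $g_0$, return one maximizing $\sum_{(x,y)\in S}y\,g(x)$.

### 4.2 Analysis

Fix a time $t>t_0$, and write $h^*=h_{w^*}$ for the target at that time. We need one lemma for each subroutine.

**Lemma 1 (Reweight).** *Let $\mathcal S\in\{\mathcal S_2,\mathcal S_4\}$ and $\kappa\ge1$. Given $y_1,\ldots,y_N$ with $\|y_i\|^2\le B$, one can find in time $\mathrm{poly}(d,N,B)$ a score $s\in\mathcal S$ such that*
$$\frac1N\sum_i\frac{s'(y_i)}{\kappa+s(y_i)}\le3\qquad\text{for every }s'\in\mathcal S.$$

*Proof.* We apply the Frank–Wolfe method to $\Psi(s)=\frac1N\sum_i\ln(\kappa+s(y_i))$, starting from $s=0$. Find $s'$ maximizing the displayed average to within an additive $1$. If its value is at most $2$, stop. Otherwise replace $s$ by $s+\eta(s'-s)$, where $\eta=1/(2B^4)$.

All scores lie in $[0,B^2]$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence each step increases $\Psi$ by at least $\eta(2-1)-\eta^2B^4=\eta/2$. Since $\Psi$ ranges over an interval of length at most $\ln(1+B^2)$, there are polynomially many steps. ∎

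Call a pair $(A,R)$ *good* for a distribution $\mathcal Q$ if the following two conditions hold.

- **(a)** $\|Ax\|^2\le B$ on $R$, and $\mathbb E_{\mathcal Q}\big[\mathbb 1_R\,(Ax)(Ax)^\top\big]\preceq2\,\mathrm{Id}$.
- **(b)** There are a unit vector $u$ and $a>0$ such that $u\cdot Ax=(w^*\cdot x)/a$ on $R$, and $\mathcal Q(x\in R:|u\cdot Ax|\ge1/4)\ge\beta$.

The next lemma says that a good pair can be found without any labels.

**Lemma 2.** *Let $\mathcal Q$ be $(k,\sigma/(3M))$-generated, with $w^*\cdot x\neq0$ almost surely. Given $N_0$ independent samples from $\mathcal Q$, with probability at least $1-2\delta'$, some pair returned by Whiten is good for $\mathcal Q$.*

*Proof.* Let $\hat{\mathcal Q}$ and $\hat{\mathbb E}$ denote empirical probability and expectation, and let $\xi=1/(dL^{14})$. We condition on two events, each of probability at least $1-\delta'$.

The first is that $|\hat{\mathcal Q}-\mathcal Q|\le\xi$ on every set defined by at most $3J+1$ simultaneous polynomial inequalities of degree at most $4$. This follows from (F1). Membership in a subspace is a quadratic inequality, so all sets used below have this form.

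The second is that the sample points have at most $L^2$ distinct scales relative to $w^*$. To see this, repeatedly remove the most likely remaining scale under $\mathcal Q$. While the remaining mass is at least $\delta'/N_0$, Theorem 2(ii), (R), and (2) show that each removal multiplies it by at most $1-1/L$. Thus $L^2$ scales cover all but mass $\delta'/N_0$, and a union bound applies.

*Second moments.* For a unit vector $v$, we have $\hat{\mathbb E}[\mathbb 1_{R_{j-1}}(v\cdot A_jx)^2]\le1$. Therefore
$$\mathbb E_{\mathcal Q}\big[\mathbb 1_{E_j}(v\cdot A_jx)^2\big]=\int_0^B\mathcal Q\big(x\in E_j:(v\cdot A_jx)^2>\tau\big)\,d\tau\le1+B\xi\le2.\tag{3}$$
So every returned pair satisfies (a).

*Little mass is removed.* By Markov's inequality, $\hat{\mathcal Q}(R_{j-1}\setminus E_j)\le d/B=L^{-4}$. Since $s_j(A_jx)\le B^2$ on $E_j$, the set $E_j\setminus R_j$ is covered by at most $L$ sets of the form
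$$\{x\in E_j:\kappa<s_j(A_jx)\le2\kappa\},\qquad\kappa\ge\kappa_4.$$
Suppose one of these has $\mathcal Q$-mass at least $L^{-5}$. By (R) and (3), Theorem 2(i) applies to $\mathcal Q$ conditioned on this set, with the matrix $A_j/\sqrt{2L^5}$. It gives $\kappa/(4L^{10})\le L$, which contradicts $\kappa\ge L^{12}$.

Hence $\hat{\mathcal Q}(E_j\setminus R_j)\le L^{-4}+\xi$. Summing over $j$ gives $\hat{\mathcal Q}(R_J)\ge1-3/L>0$.

*Some round preserves the norm of the target.* For $1\le j\le J+1$, let $a_j^2=\hat{\mathbb E}[\mathbb 1_{R_{j-1}}(w^*\cdot x)^2]$. Let $b_j$ be the largest value of $|w^*\cdot x_i|$ among sample points in $R_{j-1}$. Then $0<b_j/\sqrt{N_0}\le a_j\le b_j$.

Suppose $a_{j+1}<a_j/2$ for every $j\le J$. Two indices with the same value of $\lfloor\log_2b_j\rfloor$ then differ by at most $\log_2(2\sqrt{N_0})<L$. There are at most $L^2$ such values, so $J+1\le L^3$, a contradiction. We may therefore fix $j\le J$ with $a_{j+1}\ge a_j/2$.

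Let $u=\Sigma_j^{1/2}w^*/a_j$. This is a unit vector, and $u\cdot A_jx=(w^*\cdot x)/a_j$ on $R_j$. The choice of $j$ and Lemma 1 give, respectively,
$$\hat{\mathbb E}\big[\mathbb 1_{R_j}(u\cdot A_jx)^2\big]\ge\tfrac14,\qquad\hat{\mathbb E}\big[\mathbb 1_{R_j}(u\cdot A_jx)^4\big]\le6\kappa_4.$$
Let $p=\hat{\mathcal Q}(x\in R_j:|u\cdot A_jx|\ge1/4)$. By Cauchy–Schwarz, $\frac14\le\frac1{16}+\sqrt{6\kappa_4p}$. Thus $p\ge1/(200\kappa_4)\ge\beta+\xi$, which proves (b). ∎

Define the *edge* of $g:\mathcal X\to[-1,1]$ under a distribution $\mathcal D$ to be $\mathbb E_{\mathcal D}[h^*g]$.

**Lemma 3.** *Fix $g_0$, a list $\mathcal L$ that is empty or was produced by Whiten, and a distribution $\mathcal D$. Suppose either that $g_0$ has edge at least $1/3$, or that $\mathcal L$ contains a pair that is good for some $\mathcal Q$ with $\mathcal D\ge\mathcal Q/3$. Draw $N\ge N_1$ independent points from $\mathcal D$ and label them by $h^*$.*

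*With probability at least $1-3\delta'$, the following holds. For every $S$ obtained from this sample by deleting at most $\gamma N$ examples and inserting at most $\gamma N$ arbitrary ones, $\mathrm{Weak}(S,\mathcal L,g_0)$ has edge at least $\gamma$.*

*Proof.* We first show that all candidates generalize, although $\psi$ has about $d^2$ parameters. Fix a pair in $\mathcal L$, and write $s(y)=y^\top\Theta y$. Let $b_1,b_2\sim\mathcal N(0,\Theta/\kappa_2)$, $\tau\sim\chi_2^2$, and $\tau'\sim\mathrm{Uniform}[-K,K]$ be independent. Since $\chi_2^2$ is an exponential distribution,
$$g(x)=\mathbb E\Big[\mathbb 1\big[(b_1\cdot\tilde x)^2+(b_2\cdot\tilde x)^2\le\tau\big]\ \mathrm{sign}(v\cdot\tilde x-\tau')\Big].$$
By (F1), the level sets of the functions inside the expectation form a class of VC dimension $O(d)$. The edge is linear in $g$. So with probability at least $1-\delta'$, the empirical edge of $g_0$ and of every possible candidate, on the uncorrupted sample, is within $\gamma$ of its true edge.

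It follows that $\hat e(g)=\frac1N\sum_{(x,y)\in S}y\,g(x)$ is within $3\gamma$ of the true edge. It therefore suffices to show that $\hat e\ge4\gamma$ for $g_0$ or for some candidate. This is immediate when $g_0$ has edge at least $1/3$.

Otherwise, consider the good pair and its vector $u$. Write $\mathcal D=\frac13\mathcal Q+\frac23\mathcal Q'$, and mark the sample points drawn from the first component. By (F2) and a Chernoff bound, with probability at least $1-2\delta'$, both of the following hold:

- the marked points satisfy $\sum\tilde x\tilde x^\top\preceq2N\,\mathrm{Id}$;
- at least $\beta N/4$ marked points have $|u\cdot\tilde x|\ge1/4$.

The first implies that $\sum s(\tilde x)\le2N$ over the marked points, for every $s\in\mathcal S_2$. So at most $2N/\kappa_2=\beta N/16$ marked points have $\psi<1/2$. At most $\gamma N\le\beta N/16$ are deleted. Thus at least $\beta N/8$ of the original examples remain in $S$ and have $\psi(x)\,y\,(u\cdot\tilde x)\ge1/8$. For every other original example, this quantity is nonnegative.

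Since $|S|\le2N$, Lemma 1 gives
$$\frac1N\sum_{(x,y)\in S}\psi(x)(v'\cdot\tilde x)^2\le6\kappa_2\qquad\text{for every unit vector }v'.\tag{4}$$
Let $\bar v=\frac1N\sum_S\psi(x)\,y\,\tilde x$. Bounding the contribution of the inserted examples by Cauchy–Schwarz and (4), we get
$$\|\bar v\|\ge u\cdot\bar v\ge\frac\beta{64}-\sqrt{6\kappa_2\gamma}\ge\frac\beta{100}.$$
Finally, $|z-\mathrm{clip}_K(z)|\le z^2/K$ for all real $z$. By (4) again, the candidate for this pair satisfies
$$\hat e(g)\ge\frac1K\Big(\|\bar v\|-\frac{6\kappa_2}K\Big)\ge\frac\beta{200K}.$$
The last quantity is a universal constant times $\beta^3$, so it exceeds $4\gamma$. ∎

**Lemma 4.** *Let $S$ consist of $m\le M$ independent examples with marginal $\mathcal P$, independent of the unlabeled batches. With probability at least $1-\delta/2$, either more than $dL$ labels in $S$ disagree with $h^*$, or $\mathrm{Boost}(S)$ returns some $h$ with $\mathcal P(h\ne h^*)\le4IN_1/m$.*

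*Proof.* Let $\epsilon=4IN_1/m\ge1/M$. We may assume $\epsilon<1$, in which case each block has at least $2N_1/\epsilon$ examples.

Let $\varphi(z)=e^{-z}$ for $z\ge0$, and $\varphi(z)=1-z$ for $z<0$. Let $\omega(z)=-\varphi'(z)=\min\{1,e^{-z}\}$. Define
$$\Phi_i=\mathbb E_{\mathcal P}\,\varphi(h^*F_i),\qquad W_i=\mathbb E_{\mathcal P}\,\omega(h^*F_i).$$
Then $\Phi_0=1$. Since $|F_i|\le L$,
$$\mathcal P(\mathrm{sign}\,F_i\ne h^*)\le W_i\le\Phi_i\le2LW_i.$$

Condition on the rounds before round $i$, and suppose $W_{i-1}\ge\epsilon$. Write $F=F_{i-1}$. Let $\mathcal D$ and $\mathcal Q$ have densities proportional to $\omega(h^*F)$ and $e^{-|F|}$, respectively, relative to $\mathcal P$. We have $e^{-|F|}\le\omega(h^*F)$, with equality where $h^*F\ge0$. There are two cases.

- If $\mathbb E_{\mathcal P}e^{-|F|}<W_{i-1}/3$, then $\mathcal D(h^*F\ge0)<1/3$. So $-\mathrm{sign}\,F$ has edge at least $1/3$.
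- Otherwise $\mathcal D\ge\mathcal Q/3$, and $\mathcal Q$ is $(k,\sigma/(3M))$-generated by (R). Except with probability $\delta'$, at least $N_0$ unlabeled points are kept. Lemma 2 then supplies a good pair, except with probability $2\delta'$.

Now imagine thinning block $i$ using the same random numbers, but with the labels given by $h^*$. Except with probability $\delta'$, this keeps $N\ge N_1$ points. Given $N$, these points are independent with law $\mathcal D$. If $S$ has at most $dL\le\gamma N_1$ wrong labels, then $S_i$ differs from this sample by at most $\gamma N$ deletions and $\gamma N$ insertions. By Lemma 3, $g$ then has edge at least $\gamma$. The failure probabilities over all rounds sum to at most $7I\delta'\le\delta/2$.

For $|u|\le1/2$, Taylor's theorem gives $\varphi(z+u)\le\varphi(z)-u\,\omega(z)+u^2\omega(z)$. Clipping increases the loss by at most $e^{-L}\le\gamma^2\epsilon/8$. Hence
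$$\Phi_i\le\Phi_{i-1}-\frac{\gamma^2}4W_{i-1}+\frac{\gamma^2\epsilon}8\le\Big(1-\frac{\gamma^2}{16L}\Big)\Phi_{i-1}.$$
So either $W_i<\epsilon$ for some $i<I$, or $W_I\le\Phi_I\le e^{-L/16}<1/M\le\epsilon$. ∎

We can now prove the main result.

*Proof of Theorem 1.* The bound on the running time follows from Lemma 1. Let $D_m=\sum_{i=t-m}^{t-1}\sum_{j=i+1}^t\Delta_j$. Fix $m$ to be the largest value in $\{1,\ldots,M\}$ with $D_m\le d$. Such a value exists because $D_1\le1$. Since $D_{m'}/m'$ is nondecreasing in $m'$, every $m'$ with $m<m'\le M$ has $D_{m'}/m'>d/(m+1)$. Therefore
$$\frac dm\le2\min_{m'\le M}\frac{d+D_{m'}}{m'}.\tag{5}$$

We show that $\mathrm{er}_t(\hat h_t)\le60IN_1/m$. This is trivial for $m=1$, so suppose $m\ge2$. Among the last $m$ labels, the expected number disagreeing with $h^*$ is at most $D_m\le d$. Except with probability $\delta/6$, there are at most $dL$ of them. By Lemma 4, except with probability $\delta/2$, the set $\mathcal H$ then contains some $h$ with $\mathrm{er}_t(h)\le4IN_1/\lceil m/2\rceil$.

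Consider the $\lfloor m/2\rfloor$ examples of even age at most $m$. They are independent of $\mathcal H$, and $|\mathcal H|\le M(I+1)$. By Chernoff and union bounds, except with probability $\delta/3$:

- $h$ disagrees with $h^*$ on at most $8IN_1$ of them;
- every $h'\in\mathcal H$ with $\mathrm{er}_t(h')>20IN_1/\lfloor m/2\rfloor$ disagrees with $h^*$ on more than $10IN_1$ of them.

Since $dL\le IN_1$, the first statement gives $m(h)\ge m$, and so $m(\hat h_t)\ge m$. Thus $\hat h_t$ disagrees with $h^*$ on at most $10IN_1$ of these examples. By the second statement, $\mathrm{er}_t(\hat h_t)\le60IN_1/m$.

Now $IN_1$ equals $d$ times a fixed power of $L$, so (5) gives the stated bound for a suitable $c$. For targets in $S_\Delta$, evaluate the minimum at $\lceil\sqrt{d/\Delta}\rceil$. ∎

**Remark.** The initial $t_0-M$ rounds serve only to collect unlabeled points. If $\mathcal P$ can be sampled, one may take $t_0=M$. The classifiers produced are not themselves linear separators. The theorem does not address the number of label requests, or arbitrary distributions.

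## 5 The Structure of Polynomially Generated Distributions

This section proves Theorem 2. The idea is to construct many random points that are close to pairwise independent, and yet whose images under $\phi$ span a space of small dimension. The construction is used only in the analysis, which is why the algorithm does not need to know $\phi$.

Fix $\mu,\phi,f$ as in Definition 1. Let $\pi=\mathbb E_\mu f$, and let $\nu$ have density $f/\pi$ relative to $\mu$. Write $x(z)=\phi(z)/\|\phi(z)\|$, with $x(z)=0$ where $\phi(z)=0$. Norms of functions refer to $\mu$. For a large universal constant $C'$, set
$$\ell=k+\mathrm{Log}(1/\sigma),\qquad\rho=\frac1{10\sqrt\ell},\qquad q=\lceil C'\ell^4\rceil,\qquad r=(q+1)^{2k}.$$
Since $\ell\ge2$, we have $r=\ell^{O(k)}$.

**Lemma 5.** *There are $N\ge4r^4/\sigma$ jointly distributed points $z_1,\ldots,z_N$, each with law $\mu$, having the following properties.*

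1. *For $i\ne j$, there is a number $\rho_{ij}\in[-\rho^2,\rho^2]$ such that $\mathbb E[G(z_i)G(z_j)]=\sum_l\rho_{ij}^l\|G^{=l}\|_2^2$ for all $G\in L^2(\mu)$.*
2. *The vectors $x(z_1),\ldots,x(z_N)$ always span a space of dimension at most $r$.*
3. *For every $w$, the points $x(z_j)$ with $w\cdot x(z_j)\neq0$ always have at most $2r^4$ distinct scales relative to $w$.*

*Proof.* Let $N=\lfloor\exp(\rho^4q/4)\rfloor$. For large $C'$ this is at least $4r^4/\sigma$. By Hoeffding's inequality and a union bound, there exist $c_1,\ldots,c_N\in\{-1,1\}^q$ such that $\rho_{ij}=c_i\cdot c_j/q$ has absolute value at most $\rho^2$ for all $i\ne j$.

Let $V$ be a random $n\times q$ matrix with independent rows. For a Gaussian coordinate of $\mu$, the row has law $\mathcal N(0,\mathrm{Id}/q)$. For a Boolean coordinate, it is uniform on $\{\pm e_1,\ldots,\pm e_q\}$. Put $z_j=Vc_j$. Then $(z_i,z_j)$ is a standard $\rho_{ij}$-correlated pair of samples from $\mu$, which gives property 1.

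The map $c\mapsto\phi(Vc)$ is a polynomial with at most $r$ vector coefficients. Its values lie in the span of these coefficients, which gives property 2.

For property 3, let $Q$ be any polynomial of degree at most $2k$ on $\{-1,1\}^q$. It is a linear function of the vector of monomials, which has at most $r$ entries, all equal to $\pm1$. List the points of the cube in order of increasing $|Q|$. Call a point *basic* if its monomial vector is not in the span of the earlier ones. There are at most $r$ basic points.

By Cramer's rule, the monomial vector of any point $c$ is a combination of those of the basic points listed no later than $c$, with coefficients of absolute value at most $r!$. If $b$ is the last of these basic points, then
$$|Q(b)|\le|Q(c)|\le r\cdot r!\,|Q(b)|.$$
So the finite values of $\log_2|Q|$ lie in at most $r$ intervals of length $r^2$. Apply this to $(w\cdot\phi(Vc))^2$ and to $\|\phi(Vc)\|^2$. The finite values of $\log_2|w\cdot x(z_j)|$ then lie in at most $r^2$ intervals of length $r^2$. This gives at most $r^2(r^2+2)\le2r^4$ scales. ∎

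*Proof of Theorem 2(i).* Let $\tilde{\mathbb E}$ be a pseudo-expectation defining $s$. Put
$$p_v(z)=v\cdot Ax(z),\qquad F_v=\frac f\pi\,p_v^2,\qquad g_v=U_{\rho^2}F_v,\qquad H_v=\|U_\rho F_v\|_2^2=\mathbb E_\nu\big[p_v^2g_v\big].$$
As polynomials in $v$, these have degrees $1$, $2$, $2$, and $4$. The coefficients of $F_v$ are bounded functions, so $\tilde{\mathbb E}$ commutes with the integrals and series below. We will prove
$$\kappa\le8r\,\tilde{\mathbb E}H_v\qquad\text{and}\qquad\tilde{\mathbb E}H_v\le10\sqrt\kappa.\tag{6}$$
Together these give $\kappa\le(80r)^2$, as required.

*The first inequality.* Take the points of Lemma 5. Let
$$a_j=\sqrt{f(z_j)}\,Ax(z_j),\qquad\Sigma=\sum_ja_ja_j^\top,\qquad\lambda_j=a_j^\top\Sigma^+a_j.$$
Then $a_ja_j^\top\preceq\lambda_j\Sigma$, and $\sum_j\lambda_j=\mathrm{rank}\,\Sigma\le r$.

Let $\theta=2r/(\pi N)\le1/2$, and call $j$ *light* if $\lambda_j\le\theta f(z_j)$. The other indices have $\sum f(z_j)\le r/\theta=\pi N/2$. Hence
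$$\mathbb E\sum_{j\text{ light}}f(z_j)\ge\pi N/2.$$

For a light index $i$ we have $\lambda_i\le1/2$, and so
$$a_ia_i^\top\preceq2\theta f(z_i)\sum_{j\ne i}a_ja_j^\top.$$
The difference of the two sides, as a quadratic form in $v$, is a sum of squares. We may therefore multiply by $p_v(z_i)^2$ and apply $\tilde{\mathbb E}$. Almost surely, this gives
$$\kappa f(z_i)\le f(z_i)\,s(Ax(z_i))\le2\theta\pi^2\sum_{j\ne i}\tilde{\mathbb E}\big[F_v(z_i)F_v(z_j)\big].$$
The right side is nonnegative for every $i$, whether or not $i$ is light.

Each $\tilde{\mathbb E}\|F_v^{=l}\|_2^2$ is nonnegative. By property 1, each term $\tilde{\mathbb E}[F_v(z_i)F_v(z_j)]$ therefore has expectation at most $\sum_l\rho^{2l}\,\tilde{\mathbb E}\|F_v^{=l}\|_2^2=\tilde{\mathbb E}H_v$. Summing over light $i$ and taking expectations,
$$\kappa\pi N/2\le2\theta\pi^2N^2\,\tilde{\mathbb E}H_v=4r\pi N\,\tilde{\mathbb E}H_v.$$
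This is the first inequality in (6).

*The second inequality.* We begin by showing that
$$\mathbb E_\nu\tilde{\mathbb E}\,g_v^4\le49\,\tilde{\mathbb E}H_v^2.\tag{7}$$
Let $G_{v,l}=\rho^lF_v^{=l}$, so that $g_v=\sum_l\rho^lG_{v,l}$ and $H_v=\sum_l\|G_{v,l}\|_2^2$. The function $P_l(z)=\tilde{\mathbb E}\,G_{v,l}(z)^4$ is an ordinary nonnegative polynomial in $z$, of degree at most $4l$. By (F4),
$$\|P_l\|_1\le9^l\,\tilde{\mathbb E}\|G_{v,l}\|_2^4\le9^l\,\tilde{\mathbb E}H_v^2.$$
The last step holds because every product $\|G_{v,l}\|_2^2\|G_{v,l'}\|_2^2$ is a sum of squares.

The density of $\nu$ is at most $1/\pi\le e^\ell$. By Jensen's inequality and (F3),
$$\mathbb E_\nu P_l\le\pi^{-1/\ell}\|P_l\|_\ell\le e\,(9e^4\ell^2)^l\,\tilde{\mathbb E}H_v^2.$$

On quadratic forms $Q$ in $v$, the map $Q\mapsto(\tilde{\mathbb E}Q^4)^{1/4}$ is a seminorm. This follows because two applications of Cauchy–Schwarz give $\tilde{\mathbb E}[Q_1Q_2Q_3Q_4]\le\prod_i(\tilde{\mathbb E}Q_i^4)^{1/4}$. Its triangle inequality, followed by that of $L^4(\nu)$, yields
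$$\big(\mathbb E_\nu\tilde{\mathbb E}g_v^4\big)^{1/4}\le\sum_l\rho^l(\mathbb E_\nu P_l)^{1/4}\le\big(e\,\tilde{\mathbb E}H_v^2\big)^{1/4}\sum_l\big(e\rho\sqrt{3\ell}\big)^l\le2\big(e\,\tilde{\mathbb E}H_v^2\big)^{1/4}.$$
Since $16e\le49$, this proves (7).

Next, for independent $z,z'\sim\nu$, we have the identity
$$\mathbb E_\nu[p_v^2]\;\mathbb E_\nu[p_v^2g_v^2]-H_v^2=\tfrac12\,\mathbb E\Big[\big(p_v(z)p_v(z')(g_v(z)-g_v(z'))\big)^2\Big].$$
The right side has nonnegative pseudo-expectation. By the hypothesis on $A$, the polynomial $1-\mathbb E_\nu p_v^2$ equals $1-\|v\|^2$ plus a sum of squares of linear forms. Its product with the square of the cubic $p_v(z)g_v(z)$ therefore also has nonnegative pseudo-expectation. Combining these facts with Cauchy–Schwarz and (7),
$$\tilde{\mathbb E}H_v^2\le\mathbb E_\nu\tilde{\mathbb E}\big[p_v^2g_v^2\big]\le\big(\mathbb E_\nu\tilde{\mathbb E}p_v^4\big)^{1/2}\big(\mathbb E_\nu\tilde{\mathbb E}g_v^4\big)^{1/2}\le\sqrt{2\kappa}\cdot7\big(\tilde{\mathbb E}H_v^2\big)^{1/2}.$$
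Hence $\tilde{\mathbb E}H_v\le(\tilde{\mathbb E}H_v^2)^{1/2}\le7\sqrt{2\kappa}\le10\sqrt\kappa$, which completes (6). ∎

*Proof of Theorem 2(ii).* For each integer $a$, let $f_a$ be $f$ times the indicator that $x(z)$ has scale $a$. Write $\mathbb E_\mu f_a=\pi b_a$, so that $b_a$ is the probability of scale $a$ under $\mathcal P$. By (F3),
$$\|U_\rho f_a\|_2^2\le(\pi b_a)^{2/(1+\rho^2)}\le(\pi b_a)^{2-2\rho^2}\le2\pi^2b_a^{3/2}.$$
By property 3 of Lemma 5 and Cauchy–Schwarz, almost surely,
$$\Big(\sum_jf(z_j)\Big)^2\le2r^4\sum_a\Big(\sum_jf_a(z_j)\Big)^2.$$
Take expectations, using Jensen's inequality on the left and property 1 on the right. This gives
$$\pi^2N^2\le2r^4\Big(\pi N+2\pi^2N^2\max_a\sqrt{b_a}\Big).$$
Since $\pi N\ge4r^4$, it follows that $\max_ab_a\ge1/(64r^8)$. ∎

## 6 Results for Polynomial Threshold Functions

A degree-$k$ threshold function on $\mathbb R^n$ is the sign of a polynomial of degree at most $k$. Let $D=\binom{n+k}k$. The method of [HL94] tracks these functions in polynomial time with error $\tilde O(D\sqrt\Delta)$. Theorem 1 improves this by a factor of $\sqrt D$, up to logarithmic factors.

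**Corollary 1.** *Fix $k$. Suppose the distribution on $\mathbb R^n$ has density at most $1/\sigma$ with respect to some unknown nondegenerate Gaussian, or with respect to the uniform distribution on $\{-1,1\}^n$. Suppose the targets are degree-$k$ threshold functions in $S_\Delta$. There is an algorithm whose time per round and initial period are $\mathrm{poly}(D,1/\Delta,\mathrm{Log}(1/\sigma))$, and which in every later round satisfies*
$$\mathbb E\,\mathrm{er}_t(\hat h_t)\le\sqrt{D\Delta}\,\Big(k+\mathrm{Log}\frac D{\sigma\Delta}\Big)^{O(k)}.$$

*Proof.* Map each point to its normalized vector of $D$ monomials. The resulting distribution is $(k,\sigma)$-generated, and the targets become linear separators. Their boundaries can be taken to have probability zero. In the Gaussian case this holds for every nonzero polynomial, and on the cube one adds a small positive constant. Now apply Theorem 1 with $M=\lceil\sqrt{D/\Delta}\rceil$ and $\delta=\min\{\sqrt{D\Delta},1/2\}$. ∎

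The next result shows that neither Theorem 1 nor Corollary 1 can be improved by more than logarithmic factors, even with a known distribution and unlimited computation.

**Theorem 3.** *For every $k$ there are $c_k>0$ and $n_k$ with the following property. Let $n\ge n_k$ and $0<\Delta\le1/D$, and let the distribution be the standard Gaussian on $\mathbb R^n$. For every algorithm and every $t$, some sequence of degree-$k$ threshold functions in $S_\Delta$ forces*
$$\mathbb E\,\mathrm{er}_t(\hat h_t)\ge c_k\sqrt{D\Delta/\mathrm{Log}(1/\Delta)}.$$
*For $k=1$, the targets can be taken to be homogeneous linear separators.*

*Proof.* Let $q_1,\ldots,q_{D'}$ be the nonconstant orthonormal Hermite polynomials of degree at most $k$ in $z_2,\ldots,z_n$. For large $n$ we have $D/2\le D'\le D$. For $a\in\mathbb R^{D'}$, let $q_a=\sum_ia_iq_i$ and $h^a(z)=\mathrm{sign}(z_1+q_a(z))$. Conditioning on $z_2,\ldots,z_n$ shows that $\mathbb P(h^a\ne h^{a'})\le\|a-a'\|$.

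Let $b=3^{-k}/10$, $m=\lfloor b\sqrt{D'/(\Delta\,\mathrm{Log}(1/\Delta))}\rfloor$, and $\theta=m\Delta$. For large $n$ we have $m\ge1$, and so $\Delta\le\theta\le b$. By the Gilbert–Varshamov bound, there is a set $\mathcal U$ of at least $e^{D'/8}$ vectors of norm $\theta$, with pairwise distances at least $\theta$.

Take distinct $a,a'\in\mathcal U$. By (F4) and the Paley–Zygmund inequality, $|q_a-q_{a'}|\ge\theta/2$ with probability at least $\frac9{16}9^{-k}$. Also $|q_a|,|q_{a'}|\le1$ except with probability $2\theta^2$. Conditioning on $z_2,\ldots,z_n$ again gives
$$\mathbb P(h^a\ne h^{a'})\ge9^{-k}\theta/20.\tag{8}$$

Choose $a$ uniformly from $\mathcal U$. At time $i\le t$, let the target have parameter $\max\{0,1-(t-i)/m\}\,a$, and keep it constant afterwards. This sequence belongs to $S_\Delta$.

At most $m$ observed labels depend on $a$, and each differs from $\mathrm{sign}(z_1)$ with probability at most $\theta$. The mutual information between $a$ and the data is therefore at most $m\theta\ln(e/\theta)\le2b^2D'$. By Fano's inequality, every estimator of $a$ fails with probability at least $1/2$, for large $n$. By (8), a classifier with error below $9^{-k}\theta/40$ would identify $a$. So the expected error is at least $9^{-k}\theta/80$ for some $a\in\mathcal U$. ∎

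**Remark.** The proof of Theorem 1 uses only two facts about the last $m$ examples, besides their marginal $\mathcal P$: they are independent, and at most $d$ of their labels are wrong in expectation. It therefore also applies without drift, to adversarial label noise of rate $\eta$. Taking $M=\lfloor d/\eta\rfloor$ gives error $O(\Lambda\eta)$ under any unknown $(k,\sigma)$-generated distribution, from $d/\eta$ labels and polynomially many unlabeled points. The factor $\Lambda$ involves $\log d$, so this does not subsume the dimension-free guarantees of [DKKLZ24, DIM26], which also allow a stronger form of contamination.
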